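\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fB}{\mathfrak{B}}
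\newcommand{\bb}{\mathbf{b}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{A Policy Iteration Scheme for Degenerate Semilinear Stochastic Hamilton--Jacobi--Bellman Equations, with Exponential Convergence for Quasi-Symmetric Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study policy iteration for the stochastic Hamilton--Jacobi--Bellman (SHJB) equation of a drift control problem with random coefficients. Molla and Qiu proved exponential convergence in mean square when the equation is super-parabolic and the optimal feedback is admissible. We dispense with both hypotheses, at the price of one more spatial derivative of the coefficients and a modified scheme, which lifts each evaluated value to a semiconvex lower bound. An example shows that the unmodified scheme has no rate uniform in the ellipticity. For bounded coefficients and a Lipschitz maximizer of the Hamiltonian, the lower bounds increase to the value function at an algebraic rate, however degenerate the diffusion. If the Bregman divergence of the Hamiltonian is symmetric up to a factor $\Lambda$ on the relevant range of gradients, the local $L^1$ error is almost surely at most $C(\Lambda/(1+\Lambda))^n$. For quadratic Hamiltonians this is $C2^{-n}$, in every dimension and on every finite horizon, even when the value function has kinks. In the super-parabolic case the uniform error is at most $C^n/n!$, without the symmetry condition.
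\end{abstract}

\section{Introduction}

Fix $T>0$ and two independent $m$-dimensional Wiener processes $W$ and $\widetilde W$ on a complete probability space $(\Omega,\cF,\bP)$. Write $\bF=(\cF_t)$ for the augmented filtration of $\bW=(W,\widetilde W)$, write $\bF^W=(\cF^W_t)$ for that of $W$, and put $\bE_t=\bE[\,\cdot\,|\cF_t]$. Let $A\subset\bR^l$ be nonempty and compact, and let $\cU$ be the set of $A$-valued $\bF$-predictable processes. A control $\alpha\in\cU$ steers the $\bR^d$-valued state $X=X^{t,x;\alpha}$ through
\begin{equation}\label{state}
dX_s=b^{\alpha_s}(s,X_s)\,ds+\sigma(s,X_s)\,dW_s+\widetilde\sigma(s,X_s)\,d\widetilde W_s,\qquad X_t=x.
\end{equation}
The gain and the value function are
\begin{equation}\label{value}
J(t,x;\alpha)=\bE_t\Big[G(X_T)+\int_t^Tf^{\alpha_s}(s,X_s)\,ds\Big],\qquad v(t,x)=\esssup_{\alpha\in\cU}J(t,x;\alpha).
\end{equation}
All coefficients may depend measurably on the past of $W$. Put $\Sigma=(\sigma,\widetilde\sigma)$ and
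\[
H(t,x,p)=\max_{a\in A}\big(b^a(t,x)\cdot p+f^a(t,x)\big).
\]
The dynamic programming equation of this problem is Peng's SHJB equation \cite{Peng,Qiu}, the backward stochastic partial differential equation (BSPDE)
\begin{equation}\label{SHJB}
-dv=\Big(\tr\big[\tfrac12\Sigma\Sigma^\top D^2v+D\psi\,\sigma^\top\big]+H(t,x,Dv)\Big)dt-\psi\,dW_t,\qquad v(T,\cdot)=G.
\end{equation}
It is called super-parabolic if, for some $\gamma>0$,
\begin{equation}\label{N}
\widetilde\sigma\widetilde\sigma^\top\ge\gamma I.\tag{N}
\end{equation}

Molla and Qiu \cite[Theorem 1.1]{MQ} applied Howard's policy iteration to \eqref{SHJB} and proved that its iterates satisfy $\bE|v^n(t,x)-v(t,x)|^2\le Cq^n$ for almost every $(t,x)$, with $q<1/2$. They assume \eqref{N}, a Lipschitz maximizer in $H$, and admissibility of the optimal feedback, and their constants depend on $\gamma$. Condition \eqref{N} asks every direction of the state to carry a noise that does not enter the coefficients. It excludes the case $\widetilde\sigma=0$, whatever $\sigma$ is, and in particular all deterministic problems. Our aim is a convergence theorem without it.

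\subsection{Main Results}

Without \eqref{N}, the value of a feedback can be much less regular than $v$, and the greedy step can stall. We therefore add a step that restores the semiconvexity enjoyed by $v$. It rests on a simple observation: the control process that a feedback generates from $y$ can also be run from $x$, and its gain is a $C^{1,1}$ function of $x$.

Let $\Sigma_j$ be the columns of $\Sigma$. Along a solution of \eqref{state}, let the matrix $\Gamma$ solve
\begin{equation}\label{Gamma}
d\Gamma_s=(Db^{\alpha_s})(s,X_s)\Gamma_s\,ds+\sum_{j=1}^{2m}D\Sigma_j(s,X_s)\Gamma_s\,d\bW^j_s,\qquad\Gamma_t=I,
\end{equation}
where $Db^a$ is the Jacobian in $x$ \emph{with $a$ held fixed}. Let $M$ and $L$ be the a priori bounds of Lemma \ref{lem:J} for the gradient of $J$ and for its Lipschitz constant, and set
\[
\varpi(z)=\int_0^{|z|}\min\{Lr,2M\}\,dr.
\]
Finally, let $\eta_h$ be a standard mollifier supported in the ball of radius $h$.

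\begin{algorithm}[ht]
\caption{Policy Iteration with Semiconvex Envelopes}\label{alg}
\textbf{Initialization:} Take a constant $a^0\in A$ and numbers $0<h_n\le4^{-n}/n!$, and put $u^{-1}=-\infty$.

\textbf{Iteration:} For $n=0,1,2,\dots$ do:
\begin{enumerate}
\item \textbf{Policy Evaluation.} With $X,\Gamma$ solving \eqref{state}, \eqref{Gamma} for $\alpha_s=a^n(s,X_s)$, set
\begin{align}
v^n(t,x)&=\bE\Big[G(X_T)+\int_t^Tf^{\alpha_s}(s,X_s)\,ds\,\Big|\,\cF^W_t\Big],\label{vn}\\
p^n(t,x)&=\bE\Big[\Gamma_T^\top DG(X_T)+\int_t^T\Gamma_s^\top(Df^{\alpha_s})(s,X_s)\,ds\,\Big|\,\cF^W_t\Big].\label{pn}
\end{align}
\item \textbf{Envelope.} Set
\begin{equation}\label{un}
u^n(t,x)=\max\Big\{u^{n-1}(t,x),\ \sup_{y\in\bR^d}\big[v^n(t,y)+p^n(t,y)\cdot(x-y)-\varpi(x-y)\big]\Big\}.
\end{equation}
\item \textbf{Policy Improvement.} With $\bar u^n=u^n*\eta_{h_n}$ and the maximizer $\ba$ of Assumption \ref{ass:sel}, set
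\[
a^{n+1}(t,x)=\ba\big(t,x,D\bar u^n(t,x)\big).
\]
\end{enumerate}
\end{algorithm}

Formula \eqref{vn} is the Feynman--Kac solution of the linear BSPDE used in \cite{MQ}, namely \eqref{SHJB} with $H(t,x,p)$ replaced by $b^{a^n}\cdot p+f^{a^n}$. Formula \eqref{pn} is that of the linear adjoint system, which has the same principal part. Since these equations may be degenerate, we take the formulas as definitions. Steps 2 and 3 act on the variable $x$ only, separately for each $(\omega,t)$.

The rate depends on the Bregman divergence of the Hamiltonian,
\[
\fB(p,p')=H(t,x,p)-H(t,x,p')-D_pH(t,x,p')\cdot(p-p')\ge0,
\]
in which we suppress $(\omega,t,x)$. We call $H$ \emph{quasi-symmetric} if there is a constant $\Lambda\ge1$ with
\begin{equation}\label{S}
\fB(p,p')\le\Lambda\,\fB(p',p)\qquad\text{for all }(\omega,t,x)\text{ and }|p|,|p'|\le3M.\tag{S}
\end{equation}
This holds with $\Lambda=1$ if $H$ is quadratic in $p$ on this range, of any rank. Remark \ref{rmk:ex} gives examples.

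\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:coef} and \ref{ass:sel} hold. Then every $a^n$ is Lipschitz in $x$, so Algorithm \ref{alg} is well defined. For each $t\in[0,T]$, almost surely, we have $v^n\le u^n\le u^{n+1}\le v$ at time $t$, and the following estimates hold for all $x\in\bR^d$ and $n\ge1$.
\begin{enumerate}[(i)]
\item If \eqref{S} holds and $q=\Lambda/(1+\Lambda)$, then
\[
\int_{B_1(x)}(v-v^n)(t,y)\,dy\le Cq^n,\qquad (v-u^n)(t,x)\le Cq^{n/(d+1)}.
\]
\item With no further hypothesis,
\[
\int_{B_1(x)}(v-v^n)(t,y)\,dy\le Cn^{-3},\qquad (v-u^n)(t,x)\le Cn^{-4/(d+1)}.
\]
\item If, for some constant $L'$ and every $s$, $Dv(s,\cdot)$ is almost surely $L'$-Lipschitz, then
\[
(v-v^n)(t,x)\le C^n/n!.
\]
This is the case whenever \eqref{N} holds, with $L'$ depending only on $d,m,K,T,\gamma$.
\end{enumerate}
The constant $C$ depends only on $d,m,K,\theta,T$, and also on $\Lambda$ in (i) and on $L'$ in (iii).
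\end{thm}

Part (i) is the main result. It allows $\sigma$ and $\widetilde\sigma$ to vanish and $v$ to be nondifferentiable, and it needs no smallness of the horizon or of the initial error. Part (iii) shows that in the super-parabolic setting the new scheme has an almost sure, factorial rate in place of the mean-square, geometric one of \cite{MQ}. Some change of the algorithm is necessary: Proposition \ref{prop:stall} gives a problem with $\Lambda=1$ on which the error of Howard's iteration stays of order one for at least $c\,(\gamma\log(1/\gamma))^{-1/2}$ steps.

\subsection{Literature, contributions, and organization of the paper}

For nondegenerate Markovian problems with controlled drift, Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} proved exponential convergence of Howard's iteration by BSDE estimates. Faster rates are known in that setting. Ma, Wang and Zhang \cite{MWZ} obtained a doubly exponential rate under entropy regularization, and Gomes, Guo, Kim, Tran and Zhang \cite{GGKTZ} proved local quadratic convergence for viscous Hamilton--Jacobi equations. Part (iii) does not improve on these Markovian results. In the non-Markovian setting, besides \cite{MQ}, Possama\"i and Tangpi \cite{PT} gave an exponentially convergent iteration of linear-quadratic problems. It uses Girsanov's theorem and requires the drift to lie in the range of the diffusion matrix.

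Much less is known when the control acts in directions without noise. Tang, Tran and Zhang \cite{TTZ} add a numerical viscosity of size $h$ to a deterministic problem. They bound the squared iteration error by $C2^{-n}e^{C/h}$, at the cost of a bias of order $\sqrt h$. The estimate of Yang and Kim \cite{YK} for degenerate equations also deteriorates exponentially as the viscosity vanishes. The Nash--Moser scheme of \cite{GGKTZ} has constants independent of the viscosity, but it requires a small initial residual in a smooth norm. We know of no earlier policy iteration scheme with a global geometric rate, independent of the ellipticity, for the class of problems in (i), even when the coefficients are deterministic.

Several ingredients are borrowed. Envelopes of cuts occur in Sondik's policy iteration for partially observed chains \cite{Sondik}, in stochastic dual dynamic programming \cite{PP}, and, for semiconvex functions, in the max-plus method of Fleming and McEneaney \cite{FM}. That a one-sided bound on second derivatives gives $L^1$ stability goes back to Douglis and Kruzhkov; see Lin and Tadmor \cite{LT}. The monotonicity in Lemma \ref{lem:energy} is analogous to that of the Monge--Amp\`ere energy \cite{GZ}, and $1/\Lambda$ is a local version of the symmetry coefficient of \cite{BBT}. The last assertion of (iii) uses the Bismut--Elworthy--Li formula \cite{EL}, as in \cite{MWZ}.

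Our contribution has two parts. The first is an energy that contracts by the factor $q$ at each iteration, up to the mollification error. The second is a family of adapted weights, independent of the policy, that makes an $L^1$ argument possible for \eqref{SHJB}. A deterministic weight would leave a term in $\psi$ that nothing absorbs.

Section \ref{sec:pre} contains the assumptions and shows that the scheme is well defined. Section \ref{sec:conv} proves Theorem \ref{thm:main} and gives the example. Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

The symbols $D$, $\dv$ and $*$ refer to the space variable. We set a derivative of a Lipschitz function equal to zero where it does not exist. An integral without a domain or differential is taken over $\bR^d$ in $x$, and $B_r(z)$ is the closed ball of radius $r$ about $z$. The $C^k$ norm is the largest of the suprema of the Euclidean norms of the derivatives of orders $0,\dots,k$.

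A function $u$ is $L$-semiconvex if $u+\frac L2|x|^2$ is convex. We denote by $\cK$ the class of $3M$-Lipschitz, $L$-semiconvex functions on $\bR^d$. It is stable under mollification and under suprema that are finite. Unless stated otherwise, $C$ denotes a constant depending only on $d,m,K,\theta,T$.

We use the following fact to choose versions. If $\xi(t,x)$ is a continuous random field whose suprema over compact sets are integrable, then $\bE_t\xi(t,x)$ has a version continuous in $(t,x)$, and the same holds for $\bF^W$. To see this, approximate $\xi$ by simple random variables with values in a space of continuous functions, and use Doob's inequality and the continuity of Brownian martingales.

\subsection{Assumptions and Auxiliary Results}

\begin{ass}\label{ass:coef}
The coefficients $b,f,\sigma,\widetilde\sigma$ are $\bF^W$-predictable and $G$ is $\cF_T^W$-measurable. There is $K\ge1$ such that, for all $(\omega,t,a)$, the functions $b^a(t,\cdot)$, $f^a(t,\cdot)$ and $G$ have $C^2(\bR^d)$ norm at most $K$, and $\Sigma(t,\cdot)$ has $C^3(\bR^d)$ norm at most $K$. Moreover, $b$ and $Db$ are $K$-Lipschitz in $a$, and $f$ and $Df$ are continuous in $a$.
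\end{ass}

Compared with \cite{MQ}, we ask for one more derivative in $x$ and for Lipschitz dependence of $Db$ on $a$. We need neither integrability in $x$ nor continuity in $t$.

\subsubsection{Regularity of the Gain and of the Value Function}

\begin{lem}\label{lem:J}
There are $M,L\ge1$, depending only on $d,m,T$ and the bounds on the first and second $x$-derivatives of the coefficients, with the following properties.
\begin{enumerate}[(a)]
\item For $\alpha\in\cU$, the field $J(\cdot,\cdot;\alpha)$ has a continuous version. Its gradient
\[
DJ(t,x;\alpha)=\bE_t\Big[\Gamma_T^\top DG(X_T)+\int_t^T\Gamma_s^\top(Df^{\alpha_s})(s,X_s)\,ds\Big]
\]
is bounded by $M$ and is $L$-Lipschitz in $x$.
\item The value function has a predictable version that is $M$-Lipschitz and $L$-semiconvex in $x$. For $s'\le s$ and $\cF_{s'}$-measurable $\xi$,
\begin{equation}\label{DPP}
v(s',\xi)=\esssup_{\alpha\in\cU}\bE_{s'}\Big[\int_{s'}^sf^{\alpha_r}(r,X_r^{s',\xi;\alpha})\,dr+v(s,X_s^{s',\xi;\alpha})\Big].
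\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Since $\alpha$ does not depend on $x$, the derivative of $X^{t,x;\alpha}$ in $x$ is $\Gamma$. For $k\ge2$, the Burkholder--Davis--Gundy and Gronwall inequalities give
\[
\bE_t\sup_s|\Gamma^x_s|^k\le C_k,\qquad \bE_t\sup_s\big(|X^x_s-X^y_s|^k+|\Gamma^x_s-\Gamma^y_s|^k\big)\le C_k|x-y|^k,
\]
with constants that involve the coefficients only through the stated bounds. Together with the corresponding estimates in the initial time and Kolmogorov's criterion, this proves (a).

Take a sequence $(\alpha_k)$ dense in $\cU$ for convergence in $dt\otimes\bP$ measure. The map $\alpha\mapsto J(t,x;\alpha)$ is continuous into $L^1(\bP)$, so $\sup_kJ(\cdot,\cdot;\alpha_k)$ is a version of $v$ with the stated regularity. In \eqref{DPP}, the inequality $\le$ follows from the flow property and $J\le v$. For $\ge$, use $\alpha$ until time $s$ and then the first $\alpha_k$ that is $\eps$-optimal at the state reached.
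\end{proof}

\subsubsection{Stochastic Flows}

Fix $t_0<T$. Let $\Phi_t(x)$ solve $d\Phi_t=\Sigma(t,\Phi_t)\,d\bW_t$ with $\Phi_{t_0}(x)=x$. By a \emph{Lipschitz drift} we mean a predictable field $\bb(t,x)$ with $|\bb|\le K$ that is Lipschitz in $x$ with some deterministic constant. Its flow $X_t(x)$ solves
\begin{equation}\label{flow}
dX_t=\bb(t,X_t)\,dt+\Sigma(t,X_t)\,d\bW_t,\qquad X_{t_0}(x)=x.
\end{equation}
By \cite[Theorems 4.5.1 and 4.6.5]{Kunita}, almost surely all $X_t$ are homeomorphisms of $\bR^d$ and all $\Phi_t$ are $C^2$ diffeomorphisms. These maps, their inverses, and the first two derivatives of $\Phi$ are continuous in $(t,x)$. We write $\Phi_{\tau,t}=\Phi_t\circ\Phi_\tau^{-1}$.

\begin{lem}\label{lem:flow}
\begin{enumerate}[(a)]
\item For every stopping time $\tau\in[t_0,T]$, every $z\in\bR^d$ and $0<r\le1$,
\[
\bE_\tau\sup_{\tau\le t\le(\tau+r)\wedge T}\|\Phi_{\tau,t}-\mathrm{id}\|_{C^2(B_2(z))}\le C\sqrt r.
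\]
\item For a Lipschitz drift $\bb$, put $\tilde\bb(t,y)=D\Phi_t(y)^{-1}\bb(t,\Phi_t(y))$. Then $Y_t=\Phi_t^{-1}\circ X_t$ solves $\dot Y_t=\tilde\bb(t,Y_t)$. For every Borel $F\ge0$,
\begin{equation}\label{cov}
\int F(X_t)\,\cJ_t=\int F,\qquad\text{where}\quad\cJ_t=\det D\Phi_t(Y_t)\,\exp\int_{t_0}^t\dv\tilde\bb(s,Y_s)\,ds.
\end{equation}
In particular, the preimage of a Lebesgue null set under $X_t$ is null.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The map $\Phi_{\tau,t}$ is the flow of the driftless equation started at $\tau$. For $j=0,1,2$, the process $Z_t(y)=D^j(\Phi_{\tau,t}-\mathrm{id})(y)$ is a stochastic integral over $[\tau,t]$. As $\Sigma$ is bounded in $C^3$, the integrand is bounded and Lipschitz in $y$ in every conditional $L^k$ norm. Hence
\[
\bE_\tau\sup_t|Z_t(y)|^k\le C_kr^{k/2},\qquad\bE_\tau\sup_t|Z_t(y)-Z_t(y')|^k\le C_kr^{k/2}|y-y'|^k.
\]
Kolmogorov's criterion with $k>d$ gives (a).

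(b) For fixed $x$, let $Y$ be the maximal solution of the ordinary differential equation, whose field is locally Lipschitz. By the generalized It\^o formula \cite[Theorem 3.3.1]{Kunita}, $\Phi_t(Y_t)$ solves \eqref{flow}. Thus $Y_t=\Phi_t^{-1}(X_t)$, which rules out explosion. By continuity this holds for all $x$ at once. Then \eqref{cov} is Liouville's formula for the flow of a locally Lipschitz field, followed by the change of variables $\Phi_t$.
\end{proof}

\subsection{Feedback Control Map and Well-posedness of the Scheme}

\begin{ass}\label{ass:sel}
There are $\theta>0$ and an $\bF^W$-predictable maximizer $\ba(t,x,p)\in A$ in the definition of $H(t,x,p)$ such that
\[
|\ba(t,x,p)-\ba(t,x',p')|\le\theta\big(|p-p'|+(1+|p|)|x-x'|\big).
\]
\end{ass}

This follows from the Lipschitz hypothesis of \cite{MQ}, which is stated in the variable $\widetilde\sigma^\top p$. Assumptions \ref{ass:coef} and \ref{ass:sel} are in force from now on.

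Put $\beta(t,x,p)=b^{\ba(t,x,p)}(t,x)$. This is a subgradient of $H(t,x,\cdot)$ at $p$ and is continuous in $p$, so $\beta=D_pH$. With $\Theta=K+K\theta(3M+2)$, the map $\beta$ is $\Theta$-Lipschitz in $p$, and it is $\Theta$-Lipschitz in $x$ for $|p|\le3M+1$. The usual inequalities for a convex function with Lipschitz gradient read
\begin{equation}\label{coco}
\frac1{2\Theta}|\beta(p)-\beta(p')|^2\le\fB(p,p')\le\frac\Theta2|p-p'|^2.
\end{equation}
We also fix the constant
\[
\kappa=\max\{K,\ 3M,\ d\Theta(1+L)\}.
\]

\begin{rmk}\label{rmk:ex}
By Taylor's formula, \eqref{S} holds if $H$ is $C^2$ in $p$ and $D_p^2H(t,x,p)\le\Lambda D_p^2H(t,x,p')$ for $|p|,|p'|<3M$. Here are two examples, with data as regular as Assumption \ref{ass:coef} requires.

(a) Let $b^a=b_0(t,x)+Q_ta$ and $f^a=f_0(t,x)-\frac12|a|^2$, where $Q$ is a bounded predictable matrix of any rank, and let $A$ be the ball of radius $R$ about $0$. Then $\ba$ is the projection of $Q_t^\top p$ onto $A$, and $M$ does not depend on $R$. If $R\ge3M\|Q\|_\infty$, then $H$ is quadratic for $|p|\le3M$, so $\Lambda=1$ and $q=1/2$. No concavity of $f_0$ or $G$ is needed. For smaller $R$ the constraint can be active and \eqref{S} can fail.

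(b) Let $A$ be the probability simplex, $b^a=\sum_ia_ib_i(t,x)$ and $f^a=\sum_ia_i(f_i(t,x)-\eps\log a_i)$ with $\eps>0$. Then $\ba$ is a Gibbs distribution and $\eps D_p^2H$ is the covariance matrix of $(b_i)$ under it. The Gibbs weights at $p$ and $p'$ differ by a factor of at most $e^{12KM/\eps}$, and this number serves as $\Lambda$.
\end{rmk}

\begin{lem}\label{lem:K}
Let $u\in\cK$. Then $\dv\beta(t,\cdot,Du)\ge-\kappa$ and $\Delta u\ge-\kappa$ in the sense of distributions, and
\begin{equation}\label{BV}
\int_{B_3(z)}|Du-Du*\eta_h|\,dx\le Ch\qquad(z\in\bR^d,\ 0<h\le1).
\end{equation}
\end{lem}

\begin{proof}
The matrix measure $D^2u+LI$ is nonnegative, so $\Delta u\ge-dL\ge-\kappa$. Testing its trace against a cutoff function shows that its mass on $B_4(z)$ is at most $C$. This gives \eqref{BV}.

Suppose next that $u$ is smooth, and let $\beta_\eps$ be a mollification of $\beta$ in $(x,p)$ at scale $\eps<1$. The matrix $D_p\beta_\eps$ is symmetric and lies between $0$ and $\Theta I$. Therefore
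\[
\dv\beta_\eps(\cdot,Du)=\tr D_x\beta_\eps+\tr(D_p\beta_\eps\,D^2u)\ge-d\Theta-d\Theta L.
\]
Let $\eps\to0$. For general $u$, apply the result to $u*\eta_h$ and let $h\to0$.
\end{proof}

\begin{lem}\label{lem:scheme}
Every $a^n$ is $\bF^W$-predictable and Lipschitz in $x$ with a deterministic constant. Every $u^n$ is $\bF^W$-predictable, and $u^n(t,\cdot)\in\cK$. For each $t$, almost surely,
\begin{equation}\label{order}
-K(1+T)\le v^n(t,\cdot)\le u^n(t,\cdot)\le u^{n+1}(t,\cdot)\le v(t,\cdot)\le K(1+T).
\end{equation}
\end{lem}

\begin{proof}
Suppose that $a^n$ has the stated properties, as $a^0$ does. The coefficients of the closed-loop equation and of \eqref{Gamma} are then bounded and Lipschitz in the state. So $X$ and $\Gamma$ exist, and $v^n$ and $p^n$ have continuous versions. The random variables in \eqref{vn} and \eqref{pn} depend only on $W$ and on the increments of $\widetilde W$ after $t$. Conditioning them on $\cF_t$ therefore gives the same result.

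Fix $(t,y)$ and let $\alpha\in\cU$ be the control process that $a^n$ generates from $(t,y)$. Lemma \ref{lem:J} gives $J(t,y;\alpha)=v^n(t,y)$ and $DJ(t,y;\alpha)=p^n(t,y)$, and in particular $|p^n|\le M$. It also gives $|DJ(t,y+z;\alpha)-DJ(t,y;\alpha)|\le\min\{L|z|,2M\}$. Integrating along a segment, we obtain
\[
v(t,x)\ge J(t,x;\alpha)\ge v^n(t,y)+p^n(t,y)\cdot(x-y)-\varpi(x-y).
\]
The supremum in \eqref{un} may be taken over rational $y$. Hence $u^n$ is predictable and $u^n\le v$. The choice $y=x$ gives $u^n\ge v^n$.

The gradient $D\varpi(z)$ is the projection of $Lz$ onto $B_{2M}(0)$. It is $L$-Lipschitz and bounded by $2M$, so each function of $x$ under the supremum belongs to $\cK$, and so does $u^n(t,\cdot)$. Finally $|D^2\bar u^n|\le C/h_n$, and Assumption \ref{ass:sel} shows that $a^{n+1}$ is Lipschitz.
\end{proof}

The Lipschitz constants of the $a^n$ may grow with $n$. They do not enter any estimate below.

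\section{Convergence Analysis}\label{sec:conv}

We fix $t_0<T$ and $x_0\in\bR^d$ and estimate the error at time $t_0$ on $B_1(x_0)$. No constant depends on this choice.

\subsection{BSDE Representations}

Without \eqref{N} we have no strong solution of \eqref{SHJB} to which an It\^o formula could be applied. We derive the backward equation along a flow from dynamic programming instead.

\begin{prop}\label{prop:rep}
Let $X$ be the flow of a Lipschitz drift $\bb$. For almost every starting point $x$ and every $t\in[t_0,T]$, almost surely,
\begin{equation}\label{rep}
v(t,X_t)=\bE_t\Big[G(X_T)+\int_t^T\big(H(\cdot,Dv)-\bb\cdot Dv\big)(s,X_s)\,ds\Big].
\end{equation}
In particular, along the flow of $\bb^{n+1}=\beta(\cdot,D\bar u^n)$,
\begin{equation}\label{gap}
(v-v^{n+1})(t,X_t)=\bE_t\int_t^T\fB(Dv,D\bar u^n)(s,X_s)\,ds.
\end{equation}
\end{prop}

\begin{proof}
By Rademacher's theorem, Lemma \ref{lem:flow}(b) and Fubini's theorem, almost every $x$ is such that $v(s,\cdot)$ is differentiable at $X_s(x)$ for almost every $(\omega,s)$. Fix such an $x$. Put $P_s=Dv(s,X_s)$ and let $F_s$ be the integrand in \eqref{rep}. For $0<h\le1$ define
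\[
\eps_h(s)=\sqrt h+\sup_{0<|z|\le2Kh}\frac{|v(s,X_s+z)-v(s,X_s)-P_s\cdot z|}{|z|}+\frac1h\int_{(s-h)\vee t_0}^s|P_s-P_r|\,dr.
\]
These processes are uniformly bounded. By the choice of $x$ and Lebesgue's differentiation theorem, they tend to $0$ for almost every $(\omega,s)$ as $h\to0$.

Let $t_0\le s'<s\le(s'+h)\wedge T$ and $\alpha\in\cU$. Let $X'$ solve \eqref{state} from $(s',X_{s'})$ under $\alpha$, and put
\[
\xi=\int_{s'}^s(b^{\alpha_r}-\bb)(r,X_r)\,dr,\qquad\text{so that }|\xi|\le2Kh.
\]
The drifts of $X$ and $X'$ differ by at most $2K$, so Gronwall's inequality gives $\bE_{s'}\sup_{[s',s]}|X'-X|^2\le Ch^2$. Inserting this in the equations gives $\bE_{s'}|X'_s-X_s-\xi|\le Ch^{3/2}$. Since $v$ and $f$ are Lipschitz in $x$, the quantity $\bE_{s'}[\int_{s'}^sf^{\alpha_r}(r,X'_r)\,dr+v(s,X'_s)]$ differs from
\[
\bE_{s'}\Big[v(s,X_s)+\int_{s'}^s\big((b^{\alpha_r}-\bb)(r,X_r)\cdot P_r+f^{\alpha_r}(r,X_r)\big)\,dr\Big]
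\]
by at most $Ch\,\bE_{s'}\eps_h(s)$, uniformly in $\alpha$. The last expression is maximized by $\alpha_r=\ba(r,X_r,P_r)$. Hence \eqref{DPP} yields
\[
\Big|v(s',X_{s'})-\bE_{s'}\Big[v(s,X_s)+\int_{s'}^sF_r\,dr\Big]\Big|\le Ch\,\bE_{s'}\eps_h(s).
\]

Sum this over the partition of $[t,T]$ with interior points $t+\vartheta+ih$, $i\ge0$, and average over $\vartheta\in(0,h)$. The two sides of \eqref{rep} then differ in $L^1(\bP)$ by at most $C\,\bE\int_t^T\eps_h(s)\,ds+Ch$, which tends to $0$.

For \eqref{gap}, note that $b^{a^{n+1}}=\bb^{n+1}$ and $f^{a^{n+1}}=H(\cdot,D\bar u^n)-\bb^{n+1}\cdot D\bar u^n$. Subtract \eqref{vn} for the index $n+1$, evaluated at $(t,X_t)$, from \eqref{rep}.
\end{proof}

\subsection{Convergence Estimates}

We will integrate \eqref{gap} against weights that do not depend on $n$. A \emph{weight} is a pair $(\phi,\chi)$ of functions on $\bR^d$, vanishing outside a ball of radius $3$, with $0\le\phi\in C^1$ and
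\begin{equation}\label{weight}
2\kappa\,(\phi+|D\phi|)\le\chi\le C_*.
\end{equation}
The constant $C_*$ is fixed in the next proof and has the same dependence as $C$. The function $\chi$ will be the time derivative of $\phi$ in a frame moving with the noise. When the noise has distorted a weight too much, we replace it by finitely many new ones.

\begin{prop}\label{prop:weights}
There is a countable family of constants $c_\iota\ge1$, stopping times $t_0\le\tau_\iota\le\tau'_\iota\le T$, and progressively measurable weights $(\phi^\iota_t,\chi^\iota_t)$, $\tau_\iota\le t<\tau'_\iota$, with the following properties. For a quantity $F^\iota_t$ computed from the weight $(\phi^\iota_t,\chi^\iota_t)$, write
\[
\langle F\rangle=\bE_{t_0}\sum_\iota c_\iota\int_{\tau_\iota}^{\tau'_\iota}F^\iota_t\,dt.
\]
\begin{enumerate}[(a)]
\item $\langle1\rangle\le C$.
\item Let $\bb$ be any Lipschitz drift with $\dv\bb\ge-\kappa$, and let $X$ be its flow. Let $w,g\ge0$ be bounded predictable fields with $w(t,X_t)=\bE_t\int_t^Tg(s,X_s)\,ds$ for almost every $x$ and every $t$. Then, almost surely,
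\begin{equation}\label{hardy}
\int_{B_1(x_0)}w(t_0,x)\,dx+\Big\langle\int w\,\big(\chi+\dv(\phi\bb)\big)\Big\rangle\le\Big\langle\int\phi\,g\Big\rangle.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: one weight.} For $\lambda\ge1$ and $0\le r\le1/\lambda$, let
\[
\rho(r,y)=e^{\lambda r}\big[(2+\lambda r-|y|^2)^+\big]^2.
\]
This $C^1$ function is supported in $|y|\le\sqrt3$. Direct computation gives
\[
\rho\le25,\qquad\rho(0,\cdot)\ge1_{B_1(0)},\qquad\partial_r\rho\ge\tfrac\lambda4(\rho+|D\rho|).
\]
Given a stopping time $\tau\in[t_0,T]$ and a point $z$, put $\Psi_t=\Phi_{\tau,t}$ and
\[
\tau'=\inf\big\{t\ge\tau:\|\Psi_t-\mathrm{id}\|_{C^2(B_2(z))}\ge\tfrac12\big\}\wedge(\tau+1/\lambda)\wedge T.
\]
Then $\tau'>\tau$ on $\{\tau<T\}$. For $\tau\le t\le\tau'$ define $\phi_t$ and $\chi_t$ by
\[
\phi_t(\Psi_t(y))=\frac{\rho(t-\tau,y-z)}{\det D\Psi_t(y)},\qquad\chi_t(\Psi_t(y))=\frac{\partial_r\rho(t-\tau,y-z)}{\det D\Psi_t(y)}.
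\]
Both vanish outside $B_3(z)$. On $B_2(z)$ the singular values of $D\Psi_t$ lie in $[\frac12,\frac32]$ and $|D^2\Psi_t|\le\frac12$. Hence $\phi_t\le c_*:=25\cdot2^d$. Moreover, for a dimensional constant $c_d\ge1$,
\[
(\phi_t+|D\phi_t|)\circ\Psi_t\le c_d\,\frac{\rho+|D\rho|}{\det D\Psi_t}\le\frac{4c_d}\lambda\,\chi_t\circ\Psi_t.
\]
We take $\lambda=8c_d\kappa$ and $C_*=2^d\sup\partial_r\rho$. Then \eqref{weight} holds.

\emph{Step 2: branching.} Cover $B_3(0)$ by balls $B_1(y_1),\dots,B_1(y_N)$, with $N$ depending only on $d$. Then
\begin{equation}\label{cover}
\phi_{\tau'}\le c_*\sum_{i=1}^N\rho(0,\cdot-z-y_i).
\end{equation}
Let $\iota$ run over the finite words in $\{1,\dots,N\}$, and let $|\iota|$ be the length. Start from $(\tau_\emptyset,z_\emptyset)=(t_0,x_0)$. Apply Step 1 to $(\tau_\iota,z_\iota)$ to obtain $\tau'_\iota,\phi^\iota,\chi^\iota$, and set
\[
\tau_{\iota i}=\tau'_\iota,\qquad z_{\iota i}=z_\iota+y_i,\qquad c_\iota=c_*^{|\iota|}.
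\]
For $r<1/\lambda$ and $\mu>0$, Lemma \ref{lem:flow}(a) and Markov's inequality give
\[
\bE_\tau\big[e^{-\mu(\tau'-\tau)}1_{\{\tau'<T\}}\big]\le C\sqrt r+e^{-\mu r}.
\]
Choose $r$ and then $\mu$ so that the right side is at most $(2Nc_*)^{-1}$. Conditioning successively along a word gives $\bP(\tau_\iota<T\,|\,\cF_{t_0})\le e^{\mu T}(2Nc_*)^{-|\iota|}$. Therefore
\[
\bE_{t_0}\sum_\iota c_\iota1_{\{\tau_\iota<T\}}\le2e^{\mu T}.
\]
This proves (a). It also shows that almost surely only finitely many $\tau_\iota$ are less than $T$.

\emph{Step 3: a pathwise inequality.} Let $\bb$ be as in (b), and use the notation of Lemma \ref{lem:flow}(b). For a weight from Step 1, put $\nu_t=\chi_t+\dv(\phi_t\bb)$. By \eqref{weight}, $\nu_t\ge0$. The function
\[
\tilde\phi_t(y):=\phi_t(\Phi_t(y))\det D\Phi_t(y)=\rho(t-\tau,\Phi_\tau(y)-z)\det D\Phi_\tau(y)
\]
is $C^1$ in $(t,y)$ on $[\tau,\tau']\times\bR^d$, and $\partial_t\tilde\phi_t=(\chi_t\circ\Phi_t)\det D\Phi_t$. The transformation rule for the divergence under a $C^2$ diffeomorphism gives, almost everywhere,
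\[
\dv(\tilde\phi_t\tilde\bb)=\big(\dv(\phi_t\bb)\circ\Phi_t\big)\det D\Phi_t.
\]
Now $\phi_t(X_t)\cJ_t=\tilde\phi_t(Y_t)\exp\int_{t_0}^t\dv\tilde\bb(s,Y_s)\,ds$. For almost every $x$ this is absolutely continuous on $[\tau,\tau']$, and the chain rule gives
\[
\frac d{dt}\big[\phi_t(X_t)\cJ_t\big]=\nu_t(X_t)\cJ_t.
\]

Let $\phi^{\rm tot}_t=\sum_\iota c_\iota1_{[\tau_\iota,\tau'_\iota)}(t)\phi^\iota_t$, and define $\nu^{\rm tot}_t$ in the same way. The weight $\iota i$ starts from $\rho(0,\cdot-z_{\iota i})$, so by \eqref{cover} the finitely many jumps of $\phi^{\rm tot}$ before $T$ are nonnegative. For almost every $x$ and all $s<T$ we conclude that
\begin{equation}\label{pathwise}
1_{B_1(x_0)}(x)+\int_{t_0}^s\nu^{\rm tot}_t(X_t)\cJ_t\,dt\le\phi^{\rm tot}_s(X_s)\cJ_s.
\end{equation}

\emph{Step 4: integration.} Multiply \eqref{pathwise} by $g(s,X_s)$, integrate in $s$ and $x$, and take $\bE_{t_0}$. All terms are nonnegative, so the integrations may be interchanged. Since $\nu^{\rm tot}_t(X_t)\cJ_t$ is $\cF_t$-measurable, the factor $\int_t^Tg(s,X_s)\,ds$ that multiplies it may be replaced by $w(t,X_t)$. Likewise the first term becomes $\int_{B_1(x_0)}w(t_0,x)\,dx$. The change of variables \eqref{cov} now gives \eqref{hardy}.
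\end{proof}

The next lemma is deterministic. Fix $(\omega,t)$ and a weight $(\phi,\chi)$, write $v=v(t,\cdot)$, and define two energies on $\cK$ by
\begin{align*}
\mathsf e(u)&=\int\chi\,(v-u)+\int\phi\,\big(H(Du)-H(Dv)\big),\\
\mathsf d(u)&=\int\chi\,(v-u)+\frac12\int\phi\,\big(|Du|^2-|Dv|^2\big).
\end{align*}
The second is needed only for part (ii) of the theorem.

\begin{lem}\label{lem:energy}
If $u\le u'$ belong to $\cK$, then
\begin{align}
\mathsf e(u)-\mathsf e(u')&\ge\frac12\int\chi\,(u'-u)+\int\phi\,\fB(Du,Du'),\label{mono1}\\
\mathsf d(u)-\mathsf d(u')&\ge\frac12\int\phi\,|Du-Du'|^2.\label{mono2}
\end{align}
If $u\in\cK$ and $0\le v-u\le2K(1+T)$, then $0\le\mathsf e(u)\le C$ and $0\le\mathsf d(u)\le C\sqrt{\mathsf e(u)}$.
\end{lem}

\begin{proof}
Put $w=u'-u\ge0$ and $\zeta=\beta(\cdot,Du')$. By the definition of $\fB$,
\[
\mathsf e(u)-\mathsf e(u')=\int\chi w-\int\phi\,\zeta\cdot Dw+\int\phi\,\fB(Du,Du').
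\]
We have $|\zeta|\le\kappa$, and $\dv\zeta\ge-\kappa$ by Lemma \ref{lem:K}. The function $\phi w$ is nonnegative, Lipschitz and compactly supported. Therefore
\[
-\int\phi\,\zeta\cdot Dw=-\int\zeta\cdot D(\phi w)+\int w\,\zeta\cdot D\phi\ge-\kappa\int(\phi+|D\phi|)\,w\ge-\frac12\int\chi w.
\]
This proves \eqref{mono1}. The same computation with $\frac12|p|^2$ in place of $H$ and $\zeta=Du'$ proves \eqref{mono2}.

Now take $u'=v$. Both energies vanish at $v$, so $\mathsf d(u)\ge0$ and $0\le\int\chi w\le2\mathsf e(u)\le C$. Let $\zeta=\frac12(Du+Dv)$ and $\zeta_h=\zeta*\eta_h$ with $0<h\le1$. Using \eqref{BV}, \eqref{weight} and $|D\zeta_h|\le C/h$, we get
\[
\mathsf d(u)=\int\chi w-\int\phi\,Dw\cdot(\zeta-\zeta_h)+\int w\,\dv(\phi\zeta_h)\le Ch+\frac Ch\,\mathsf e(u).
\]
Optimizing over $h$ completes the proof.
\end{proof}

Define the $\cF_{t_0}$-measurable random variables
\[
\cE_n=\langle\mathsf e(u^n)\rangle,\qquad\cD_n=\langle\mathsf d(u^n)\rangle,\qquad I_n=\int_{B_1(x_0)}(v-v^n)(t_0,x)\,dx.
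\]
By \eqref{order} and Lemma \ref{lem:energy}, the sequences $\cE_n$ and $\cD_n$ are nonnegative and nonincreasing. By Proposition \ref{prop:weights}(a) and the Cauchy--Schwarz inequality,
\begin{equation}\label{ED}
\cE_n\le C,\qquad\cD_n\le C\sqrt{\cE_n}.
\end{equation}

Inequality \eqref{mono1} bounds the decrease of the energy from below by a Bregman divergence between consecutive iterates. The next result bounds the remaining energy from above by the same divergence with its arguments exchanged.

\begin{prop}\label{prop:step}
For every $n\ge0$, almost surely,
\begin{equation}\label{step}
I_{n+1}+\cE_{n+1}\le\Big\langle\int\phi\,\fB(Du^{n+1},Du^n)\Big\rangle+Ch_n.
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{lem:K}, the Lipschitz drift $\bb=\bb^{n+1}$ has $\dv\bb\ge-\kappa$. By \eqref{gap}, we may apply \eqref{hardy} with $w=v-v^{n+1}$ and $g=\fB(Dv,D\bar u^n)$. Since $\nu=\chi+\dv(\phi\bb)\ge0$ and $v^{n+1}\le u^{n+1}$, this gives
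\begin{equation}\label{step1}
I_{n+1}+\Big\langle\int(v-u^{n+1})\,\nu\Big\rangle\le\Big\langle\int\phi\,\fB(Dv,D\bar u^n)\Big\rangle.
\end{equation}
As $\bb=D_pH(D\bar u^n)$, we have
\[
H(Du^{n+1})-H(Dv)=-\bb\cdot D(v-u^{n+1})+\fB(Du^{n+1},D\bar u^n)-\fB(Dv,D\bar u^n).
\]
Multiplying by $\phi$ and integrating by parts yields
\[
\mathsf e(u^{n+1})=\int(v-u^{n+1})\,\nu+\int\phi\,\fB(Du^{n+1},D\bar u^n)-\int\phi\,\fB(Dv,D\bar u^n).
\]
Together with \eqref{step1}, this shows that $I_{n+1}+\cE_{n+1}\le\langle\int\phi\,\fB(Du^{n+1},D\bar u^n)\rangle$. The function $\fB$ is $C$-Lipschitz on $B_{3M}(0)\times B_{3M}(0)$. By \eqref{BV} and $\langle1\rangle\le C$, replacing $D\bar u^n$ by $Du^n$ costs at most $Ch_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Stalling of the Unmodified Scheme}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:scheme} gives the well-posedness and the ordering. At $t=T$ all errors vanish. Put
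\[
\hat I_n=\int_{B_1(x_0)}(v-u^n)(t_0,x)\,dx\le I_n.
\]
The function $w=(v-u^n)(t_0,\cdot)$ is nonnegative, bounded by $2K(1+T)$ and $4M$-Lipschitz. So it is at least $w(x_0)/2$ on a ball of radius $w(x_0)/C\le1$ about $x_0$, and
\begin{equation}\label{sup}
(v-u^n)(t_0,x_0)\le C\hat I_n^{1/(d+1)}.
\end{equation}
Almost sure bounds for rational $x_0$ extend to all $x_0$ by continuity. For (i) and (ii) it thus suffices to estimate $I_n$ and $\hat I_n$.

\emph{Part (i).} Combine \eqref{step}, \eqref{S} and \eqref{mono1}:
\[
I_{n+1}+\cE_{n+1}\le\Lambda\Big\langle\int\phi\,\fB(Du^n,Du^{n+1})\Big\rangle+C4^{-n}\le\Lambda(\cE_n-\cE_{n+1})+C4^{-n}.
\]
Thus $\cE_{n+1}\le q\,\cE_n+C4^{-n}$. Since $q\ge1/2$ and $\cE_0\le C$, we get $\cE_n\le Cq^n$. Then $I_{n+1}\le\Lambda\cE_n+C4^{-n}\le C\Lambda q^{n+1}$, and \eqref{sup} gives the pointwise bound.

\emph{Part (ii).} By \eqref{coco} and Young's inequality, for every $r>0$,
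\[
\fB(p',p)\le\fB(p',p)+\fB(p,p')=(\beta(p)-\beta(p'))\cdot(p-p')\le r\,\fB(p,p')+\frac\Theta{2r}|p-p'|^2.
\]
So \eqref{step}, \eqref{mono1} and \eqref{mono2} give
\begin{equation}\label{alg-step}
I_{k+1}+\cE_{k+1}\le r(\cE_k-\cE_{k+1})+\frac\Theta r(\cD_k-\cD_{k+1})+C4^{-k}.
\end{equation}
Take $r=n/64$, sum over $n\le k<2n$ and divide by $n$. Since $\hat I_k$ and $\cE_k$ are nonincreasing, \eqref{ED} yields
\[
\hat I_{2n}+\cE_{2n}\le\frac{\cE_n}{64}+\frac{C\sqrt{\cE_n}}{n^2}+C4^{-n}\le\frac{\cE_n}{32}+\frac C{n^4}.
\]
Hence $x_j=16^j(\hat I_{2^j}+\cE_{2^j})$ satisfies $x_{j+1}\le x_j/2+C$, and so $x_j\le C$. By monotonicity, $\hat I_n+\cE_n\le Cn^{-4}$ for all $n\ge1$, and then $\cD_n\le Cn^{-2}$. The pointwise bound follows from \eqref{sup}. Taking $k=r=n$ in \eqref{alg-step} gives $I_{n+1}\le Cn^{-3}$, and $I_1\le C$ by \eqref{order}.

\emph{Part (iii), the rate.} Suppose that $v(s,\cdot)-v^n(s,\cdot)\le\delta_n(s)$ almost surely for each $s$, where $\delta_n$ is deterministic and continuous. This holds for $\delta_0=2K(1+T)$. The function $w=(v-u^n)(s,\cdot)$ is nonnegative and $-w$ is $(L+L')$-semiconvex. At a point of differentiability,
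\[
0\le w(x+z)\le w(x)+Dw(x)\cdot z+\tfrac12(L+L')|z|^2\qquad\text{for all }z.
\]
Minimizing over $z$ gives $|Dw|^2\le2(L+L')\delta_n(s)$. Consequently
\[
|Dv-D\bar u^n|\le|Dv-Dv*\eta_{h_n}|+|Dw*\eta_{h_n}|\le L'h_n+\sqrt{2(L+L')\delta_n(s)}.
\]
By \eqref{coco}, \eqref{gap} at $t=t_0$, and continuity in $x$, we may take
\[
\delta_{n+1}(t)=c\int_t^T\big(\delta_n(s)+h_n^2\big)\,ds,
\]
where $c$ depends only on $\Theta,L,L'$. Since $h_k^2\le1/k!$, iteration gives
\[
\delta_n(t)\le\delta_0\frac{(cT)^n}{n!}+\sum_{k<n}\frac{(cT)^{n-k}}{k!\,(n-k)!}\le(\delta_0+1)\frac{(1+cT)^n}{n!}.
\]

\emph{Part (iii), regularity under \eqref{N}.} Here $C$ depends on $d,m,K,T,\gamma$. By (ii), $v(s,\cdot)$ is $\cF^W_s$-measurable, and hence so is $\varphi_s=H(s,\cdot,Dv(s,\cdot))$. Formula \eqref{rep} with $\bb=0$ and $t_0=t$ reads
\begin{equation}\label{mild}
v(t,x)=\bE_t\Big[G(\Phi_{t,T}(x))+\int_t^T\varphi_s(\Phi_{t,s}(x))\,ds\Big]\qquad\text{for a.e. }x.
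\end{equation}

Let $\varphi$ be an $\cF^W_T$-measurable field with bounded $C^1$ norm, and put $\widetilde\sigma^+=\widetilde\sigma^\top(\widetilde\sigma\widetilde\sigma^\top)^{-1}$. The Bismut--Elworthy--Li formula holds in the form
\begin{equation}\label{BEL}
\begin{gathered}
D\,\bE_t\varphi(\Phi_{t,s}(x))=\bE_t\big[\varphi(\Phi_{t,s}(x))\,\cN(x)\big],\\
\cN(x)=\frac1{s-t}\int_t^s\big(\widetilde\sigma^+(r,\Phi_{t,r}(x))D\Phi_{t,r}(x)\big)^\top d\widetilde W_r.
\end{gathered}
\end{equation}
The usual proof applies because neither $\Sigma$ nor $\varphi$ depends on $\widetilde W$. Indeed, fix $e\in\bR^d$ and let $k_r=(s-t)^{-1}\widetilde\sigma^+D\Phi_{t,r}e$ on $[t,s]$. The Malliavin derivative of $\Phi_{t,r}(x)$ with respect to $\widetilde W$ in the direction $k$ solves the linearized equation with forcing $(s-t)^{-1}D\Phi_{t,r}e$. It therefore equals $\frac{r-t}{s-t}D\Phi_{t,r}e$. Taking $r=s$, the chain rule and the duality with the It\^o integral give \eqref{BEL}.

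Since $\widetilde\sigma^+$ is bounded and Lipschitz,
\[
\bE_t|\cN(x)|^2\le\frac C{s-t},\qquad\bE_t|\cN(x)-\cN(y)|^2\le\frac{C|x-y|^2}{s-t}.
\]
For $\eps>0$, let $[\varphi]_\eps$ be the essential supremum over $(\omega,x,y)$ of $|\varphi(x)-\varphi(y)|/(|x-y|+\eps)$. By \eqref{BEL} and the Cauchy--Schwarz inequality,
\begin{equation}\label{smooth}
\big[D\,\bE_t\varphi(\Phi_{t,s})\big]_\eps\le C(s-t)^{-1/2}\big([\varphi]_\eps+\|\varphi\|_\infty\big).
\end{equation}

For $\mu>0$ put $S=\sup_te^{-\mu(T-t)}[Dv(t,\cdot)]_\eps$, which is at most $2M/\eps$. Then $[\varphi_s]_\eps+\|\varphi_s\|_\infty\le C(1+Se^{\mu(T-s)})$, and the same holds for $\varphi_s*\eta_h$. Replace $\varphi_s$ by $\varphi_s*\eta_h$ in \eqref{mild} and apply \eqref{smooth}. The term with $G$ has a Lipschitz gradient, as in Lemma \ref{lem:J}. As $h\to0$ the modified right side converges to $v(t,\cdot)$ in $L^1(\Omega\times B_R(0))$ for every $R$, and bounds on $[D\,\cdot\,]_\eps$ pass to distributional limits. We obtain
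\[
[Dv(t,\cdot)]_\eps\le C+CS\int_t^T(s-t)^{-1/2}e^{\mu(T-s)}\,ds,\qquad\text{hence}\qquad S\le C+C\mu^{-1/2}S.
\]
Choose $\mu$ with $C\mu^{-1/2}\le1/2$. Then $S\le2C$ for every $\eps$. Letting $\eps\to0$ shows that $Dv(t,\cdot)$ is Lipschitz with constant $L'=2Ce^{\mu T}$.
\end{proof}

\begin{rmk}
In \cite{MQ} the supremum in \eqref{value} is taken over $\bF^W$-predictable feedbacks for which \eqref{state} has a unique strong solution, and the gain is conditioned on $\cF^W_t$. Every $a^n$ is such a feedback, and $v$ is $\bF^W$-adapted by (ii). That value function therefore lies between $v^n$ and $v$. By (ii) again, it agrees with $v$ for every $t$ and almost every $x$.
\end{rmk}

It remains to show that Howard's iteration itself satisfies no estimate like (i) or (ii). Let $d=m=T=1$ and
\begin{equation}\label{example}
\sigma=0,\qquad\widetilde\sigma=\sqrt\gamma,\qquad b^a=a,\qquad f^a=-a^2/2,\qquad A=[-R,R],
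\end{equation}
with $0<\gamma\le1$. Take $G\in C_c^\infty((-2,0))$ with $0\le G\le G(-1)=10$, and $R=\max\{4,3M\}$. By Remark \ref{rmk:ex}(a), part (i) applies with $q=1/2$ and with $C$ independent of $\gamma$.

Let $V^n$ be the iterates of the algorithm of \cite{MQ} started from the zero control. Thus $V^n$ is the value of the feedback $\pi^n$, where $\pi^0=0$ and $\pi^{n+1}$ is the projection of $DV^n$ onto $A$.

\begin{prop}\label{prop:stall}
For the problem \eqref{example} there is $\gamma_0>0$ such that
\[
v-V^n\ge3\quad\text{on }[0,\tfrac14]\times[1,2]\qquad\text{whenever}\quad\gamma\le\gamma_0\quad\text{and}\quad n+1\le\frac1{8\sqrt{\gamma\log(1/\gamma)}}.
\]
\end{prop}

\begin{proof}
Constants here depend only on $G$ and $R$, and $\gamma$ is small. Put $\ell=8\sqrt{\gamma\log(1/\gamma)}$. We show by induction that $|\pi^n|\le\gamma^2$ for $x\ge n\ell$. This is clear for $n=0$.

Assume it for $n$, and start the controlled state at $x\ge(n+\frac12)\ell$. Until it reaches $n\ell$, the drift moves it by at most $\gamma^2$. The probability that it reaches $n\ell$ by time $1$ is therefore at most $\exp(-(\ell/2-\gamma^2)^2/(2\gamma))\le\gamma^4$. If it does not, the terminal reward is zero and the running cost is at most $\gamma^4/2$. Hence
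\begin{equation}\label{small}
|V^n(t,x)|\le C\gamma^4\qquad\text{for }x\ge(n+\tfrac12)\ell.
\end{equation}

On this half-line $G=0$, so we may extend $V^n$ and $\pi^n$ by zero to $t>1$. For $x\ge(n+1)\ell$, the function $U(s,y)=V^n(t+\gamma s,x+\gamma y)$ solves
\[
\partial_sU+\tfrac12\partial_y^2U+\pi^n\,\partial_yU=\tfrac\gamma2(\pi^n)^2\qquad\text{on }[0,1)\times(-1,1).
\]
The interior $W^{1,2}_p$ estimate and the parabolic Sobolev embedding \cite{Krylov} bound $|\partial_yU(0,0)|$ by a constant times the suprema of $|U|$ and of the right side. By \eqref{small}, $|DV^n(t,x)|\le C\gamma^3\le\gamma^2$. This completes the induction.

If $(n+1)\ell\le1$, then \eqref{small} gives $V^n\le C\gamma^4$ for $x\ge1$. For $(t,x)\in[0,\frac14]\times[1,2]$, the constant control $-(x+1)/(1-t)$ lies in $A$ and costs at most $6$. Its expected terminal reward is at least $10-C\sqrt\gamma$. Thus $v(t,x)\ge4-C\sqrt\gamma$, and the claim follows.
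\end{proof}

\section{Conclusion}\label{sec:concl}

For bounded smooth coefficients and a Lipschitz maximizer, policy iteration with semiconvex envelopes converges for the semilinear SHJB equation without super-parabolicity and without any assumption on the optimal feedback. For quasi-symmetric Hamiltonians, $O(\log(1/\eps))$ linear evaluations give an approximation of $v$ with uniform error $\eps$ and a Lipschitz feedback that is $\eps$-optimal in local $L^1$ norm, with constants independent of the ellipticity.

We have not proved an exponential rate when \eqref{S} fails and $Dv$ is not Lipschitz, as can happen for degenerate problems with active control constraints. There we have only the algebraic rate (ii). We do not claim that the ratio $q$ or the exponent $1/(d+1)$ is optimal. Our estimates count exact policy evaluations, and the cost of computing the envelope in high dimension is a separate question.

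\end{document}
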